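# Linear Fronts with Four Objectives on Which No Reference Point Makes the Hypervolume Near-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective evolutionary algorithms often represent a Pareto front by $\mu$ points of maximal hypervolume. For two objectives, Friedrich, Neumann, and Thyssen showed that such points give an optimal multiplicative approximation of linear fronts and of the fronts $c/x$, provided that the reference point is chosen well. We study how far this extends to more objectives. As in their work, a linear front is the part of an affine subspace in which all objectives are at least $1$. The error of a set is its approximation ratio minus one.

On every fixed linear front with at most three objectives, suitable reference points give an error within a factor $3/\sqrt2+o(1)$ of the optimum as $\mu\to\infty$. Our main result is that no such factor exists for four objectives. For every large integer $L\equiv2\pmod 3$ we give a linear front in $[1,2]^4$ on which every optimal hypervolume distribution of $\mu\ge L^{14}$ points has $\Omega(\sqrt L)$ times the optimal error. This holds for every reference point that allows a positive hypervolume, and the order $\sqrt L$ is tight. The lower bound carries over to a four-objective version of the fronts $c/x$ and to the logarithmic hypervolume indicator.

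## 1 Introduction

A problem with conflicting objectives usually has far more optimal trade-offs than an algorithm can store. Evolutionary algorithms therefore keep a population of fixed size $\mu$, and many of them try to maximize its hypervolume [15]. The hypervolume does not tell a user how much is lost by choosing from the population instead of the whole Pareto front. The multiplicative approximation ratio [11] measures exactly this loss. It is thus important to know when the two goals agree.

Friedrich, Neumann, and Thyssen [7] compared the two goals front by front. They found two classes of bi-objective fronts on which they agree exactly, namely the linear fronts and the fronts $f(x)=c/x$. The agreement holds if both extreme points are prescribed. It also holds without this restriction if the reference point is tuned to $\mu$. They leave the case of more than two objectives to future work.

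On other bi-objective fronts the goals differ. The density of hypervolume-optimal points is governed by the slope of the front [2], and the numerical results of [7] show large differences on some strongly curved fronts. Bringmann and Friedrich [4] studied the worst case over all bi-objective fronts in a given box. Both goals then lead to a ratio of $1+\Theta(1/\mu)$, but the constants drift apart when the objectives span many orders of magnitude. Taking logarithms of the objectives repairs this worst-case behavior [4, 6]. Less is known for more objectives. First results for three objectives are given in [1], and Shang et al. [12] showed that the usual uniform distributions on fronts made of lines or planes need not maximize the hypervolume.

These results suggest that a large loss needs a bent front, a wide range of values, or a poor reference point. We show that with four objectives it needs none of them. Let $\theta=1/L$ and consider the linear front
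$$
F_\theta=\{(1+s,\;1+t,\;2-s-\theta t,\;2-t-\theta s)\mid s,t\in\mathbb R\}\cap[1,\infty)^4 .
$$
It lies in $[1,2]^4$ and is a small perturbation of the product of two copies of the front $f(x)=3-x$, the running example of [7]. The best $\mu$ points achieve a ratio of $1+\Theta(1/\sqrt\mu)$. For large $L\equiv 2\pmod 3$ and all $\mu\ge L^{14}$, we prove that every optimal hypervolume distribution has ratio
$$
1+\Omega\big(\sqrt{L/\mu}\big).
$$
The reference point may depend on $L$ and $\mu$ in any way, as long as some point of the front strictly dominates it. The origin as reference point attains this order. If the front may depend on $\mu$, the error exceeds the optimum by a factor $\Omega(\mu^{1/28})$. We also show that four is the smallest number of objectives for which the asymptotic loss on linear fronts is unbounded.

The loss is caused by the local arrangement of the points. Away from the boundary of $F_\theta$, the missing hypervolume is essentially a weighted sum of two planar error terms, and the reference point only sets the two weights. We exhibit one lattice that nearly minimizes both terms. Hence, whatever the weights are, an optimal distribution nearly minimizes one of them. We then show that every near-minimizer contains long straight rows. The space between two rows contains an empty square that is larger than necessary by a factor of order $\sqrt L$.

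Section 2 fixes the notation. Section 3 gives the upper bounds for at most three objectives. Section 4 contains the planar geometry, and Section 5 proves the results for four objectives. We conclude with some open questions.

## 2 Hypervolume and Approximations for More Than Two Objectives

We maximize $d$ objectives. Inequalities between vectors are meant in every coordinate, and $p$ *dominates* $y$ if $p\ge y$. All our fronts are compact connected sets with more than one point, in which no point dominates another.

A *linear front* is a front $\mathcal A\cap[1,\infty)^d$, where $\mathcal A$ is an affine subspace without two comparable points. For $d=2$ these are the linear fronts of [7].

### 2.1 Hypervolume indicator

The hypervolume $\operatorname{HYP}_r(X)$ of a finite set $X$ is the volume of the set of all $y\ge r$ that are dominated by a point of $X$. We call the reference point $r$ *admissible* for a front $F$ if $p>r$ for some $p\in F$. For all other reference points, every subset of $F$ has hypervolume zero.

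**Definition 1.** Let $r$ be admissible. An *optimal hypervolume distribution* is a set that maximizes $\operatorname{HYP}_r$ among all sets of at most $\mu$ points of $F$.

Adding a new point $p>r$ of the front increases the hypervolume, and there are infinitely many such points. So an optimal distribution has exactly $\mu$ points, and each of them satisfies $p>r$.

Given points $p^1,\dots,p^\mu\in\mathbb R^m$, not necessarily distinct, the *exclusive region* of $p^i$ consists of all $y$ that are dominated by $p^i$ and by no $p^{j}$ with $j\ne i$. The volume of its part above $r$ is the *contribution* of $p^i$. We write $\pi_j$ for the projection that deletes coordinate $j$. The first part of the next lemma is the usual exchange argument (cf. [4]).

**Lemma 1.**

(a) *Let $X$ be an optimal hypervolume distribution and $q\in F$. Then $\operatorname{HYP}_r(X\cup\{q\})-\operatorname{HYP}_r(X)$ is at most the smallest contribution in $X$.*

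(b) *Let $m\ge2$, let $B\subset\mathbb R^m$ be compact, and let $E_1,\dots,E_\mu$ be the exclusive regions of $\mu$ points, intersected with $B$. Then*
$$
\sum_{i}\operatorname{vol}(E_i)^{(m-1)/m}\le\prod_{j=1}^m\operatorname{vol}(\pi_jB)^{1/m}.
$$

*Proof.* If (a) failed, exchanging a point of smallest contribution for $q$ would increase the hypervolume.

For (b), note that $y\in E_i$, $y'\in E_{i'}$, and $y\le y'$ imply $i=i'$. Hence an axis-parallel line meets at most one $E_i$, and $\sum_i\operatorname{vol}(\pi_jE_i)\le\operatorname{vol}(\pi_jB)$. The Loomis–Whitney inequality [10] states that $\operatorname{vol}(E_i)^{m-1}\le\prod_j\operatorname{vol}(\pi_jE_i)$. We take $m$-th roots, sum over $i$, and apply Hölder's inequality. ∎

### 2.2 Approximations

**Definition 2.** For a front $F\subset(0,\infty)^d$, the *approximation ratio* of a finite set $X\subset F$ is
$$
\operatorname{APP}(X)=\max_{q\in F}\,\min_{p\in X}\,\max_{j}\,q_j/p_j .
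$$
The *error* of $X$ is $\operatorname{APP}(X)-1$. The *gap* of a set of $\mu$ points is its error divided by the smallest error of any $\mu$ points of $F$.

In these terms, [7] shows that a suitable reference point gives gap $1$ on bi-objective linear fronts and on the fronts $c/x$.

## 3 Results for at most three objectives

A linear front with $d\le3$ objectives has dimension $1$ or $d-1$. We treat these two cases for arbitrary $d$. They serve as the baseline for Section 5. In this section the front is fixed, and the asymptotic notation refers to $\mu\to\infty$.

### 3.1 Analytic results for line segments

We use Theorem 2 (with its proof) and Theorem 5 of [7]. For every bi-objective linear front they give a constant $\kappa\in(0,1)$ with two properties. The optimal error is $\kappa/\mu$, and the equally spaced set containing both extreme points has error $\kappa/(\mu-1-\kappa)$.

**Theorem 2.** *For every linear front of dimension $1$ there are reference points $r_\mu$ for which all optimal hypervolume distributions have gap $1+o(1)$.*

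*Proof.* Fix $\mu\ge2$ and let $X^*$ be the equally spaced set containing both endpoints. Let $r=(-R,\dots,-R)$ with $R>0$. Splitting every axis at $0$ gives
$$
\operatorname{HYP}_r(X)=R^d+R^{d-1}S_1(X)+R^{d-2}S_2(X)+\dots+S_d(X).
$$
Here $S_i(X)$ is the sum of the hypervolumes, with respect to the origin, of the projections of $X$ onto $i$ objectives.

The term $S_1$ is maximal exactly if $X$ contains both endpoints. For such sets, $S_2$ is a constant minus a positive multiple of the sum of the squared distances between consecutive points. Among them, $X^*$ is therefore the only maximizer of $S_2$. Comparing an optimal distribution $X$ with $X^*$ gives $S_i(X)\ge S_i(X^*)-O(1/R)$ for $i=1,2$. By compactness, all optimal distributions tend to $X^*$ as $R\to\infty$. As $\operatorname{APP}$ is continuous, it remains to show that $X^*$ has gap $1+o(1)$.

Write the front as $a+\tau v$ with $\tau\in[0,1]$. For $\tau<\tau'$, an increasing objective changes by the factor $(\tau'+a_j/v_j)/(\tau+a_j/v_j)$. This factor is always largest for the same objective, namely one with minimal $a_j/v_j$. The same holds for the decreasing objectives in the opposite direction. So $\operatorname{APP}$ is determined by two objectives, which form a bi-objective linear front after scaling. Hence $X^*$ has gap $\mu/(\mu-1-\kappa)$. ∎

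### 3.2 Analytic results for simplices

**Theorem 3.** *Let $F$ be a linear front of dimension $k=d-1\ge2$ and let $r=0$. Then every optimal hypervolume distribution has gap at most $d/(k!)^{1/k}+o(1)$. For $d=3$ this is $3/\sqrt2+o(1)$.*

*Proof.* Scaling the objectives affects neither the approximation ratio nor optimality for $r=0$. We may thus assume $F=\{x\ge a\mid\sum_jx_j=1\}$ with $a>0$. Let $B=\{y\ge a\mid\sum_jy_j\le1\}$, and let $V$ be the common volume of the projections $\pi_jB=\pi_jF$.

Suppose that $\mu$ points have ratio $\delta$. They dominate $F/\delta$, whose projection has volume $V/\delta^k$. A single point dominates a part whose projection has volume at most $(1-1/\delta)^k/k!$. Therefore the optimal error is at least $(k!\,V/\mu)^{1/k}$.

Now let $X$ be an optimal hypervolume distribution. We first bound its smallest contribution $\lambda$. If $y$ lies in the exclusive region of $p$ and $y_j<a_j$, then $\pi_jy$ lies in the exclusive region of $\pi_jp$ among the projected points. By Lemma 1(b) with $m=k$, all but $o(\mu)$ points therefore contribute
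$$
O\big((\log\mu/\mu)^{k/(k-1)}\big)=o(\mu^{-d/k})
$$
outside $B$. By Lemma 1(b) with $m=d$, one of these points contributes at most $(1+o(1))(V/\mu)^{d/k}$ inside $B$. Hence $\lambda\le(1+o(1))(V/\mu)^{d/k}$.

Let $\delta=\operatorname{APP}(X)$ and $t=1-1/\delta$. Let $q$ be a worst approximated point and $z=q/\delta$. No $p\in X$ satisfies $p>z$. We distinguish two cases and use Lemma 1(a) in both.

Assume that $z_j<a_j$ for some $j$. Adding $q$ gains all $y$ with $0\le y_j\le a_j$ and $z_i<y_i\le q_i$ for $i\ne j$. Thus $t^k=O(\lambda)$, and $t=o(\mu^{-1/k})$.

Assume that $z\ge a$. Then $z+(t/d,\dots,t/d)$ lies on $F$, and adding this point gains at least $(t/d)^d$. Thus $t\le(1+o(1))\,d\,(V/\mu)^{1/k}$.

Since $\delta-1=t/(1-t)$, the claim follows. ∎

## 4 Results on point sets in the plane

For a finite set $X\subset\mathbb R^2$ and $u\in\mathbb R^2$, let
$$
D(u)=\min\{(p_1-u_1)+(p_2-u_2)\mid p\in X,\ p\ge u\}.
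$$
We show that a set that nearly minimizes the mean of $D$ leaves a long strip empty.

The method has several sources. We cut the plane into staircases and count their corners. This is how Sriamorn and Xue [13] extend Januszewski's theorem on coverings by triangles [9]. The extremal shape consists of three squares forming an L, and it is known from the work of Wong and Coppersmith on mean distances in networks [14]. Deducing a lattice structure from an inequality for single cells follows the stability versions of Fejes Tóth's moment theorem [3, 8].

### 4.1 Optimal staircases

A *staircase with $k$ steps* is a union of $k$ rectangles with lower left corner $0$, none of which contains another. We define its *excess* as
$$
e(S)=\int_S\Big(x_1+x_2-\frac52\Big)\,dx+\frac52+\frac{k-2}{7}.
$$
For $k=2$ we write $S=[0,A)\times[0,b)\,\cup\,[0,a)\times[0,B)$ with $a<A$ and $b<B$.

**Lemma 4.** *Every staircase has excess $e\ge0$. If $e\le10^{-3}$, then $k=2$, and $a,b,A,B$ differ from $1,1,2,2$, respectively, by at most $4\sqrt e$.*

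*Proof.* The integral over $[0,x]\times[0,y]$ is $\varphi(x,y)=xy(x+y-5)/2$. Its minimum is $-125/54$, attained at $x=y=5/3$. For $k=1$ this gives $e\ge 5/27-1/7>1/30$.

No subset of the positive quadrant has a smaller integral than the triangle $x_1+x_2\le5/2$, whose integral is $-125/48$. For $k\ge3$ this gives $e\ge1/7-5/48>1/30$.

For $k=2$ we have $e=\varphi(A,b)+\varphi(a,B)-\varphi(a,b)+5/2$. Let $s=a+b$, and assume by symmetry that $a\ge b$. If $s\ge10/3$, then $2a+b\ge5$, so $\varphi(\cdot,b)$ is increasing on $[a,\infty)$. Hence $e\ge\varphi(a,B)+5/2\ge5/27$.

For $s<10/3$ we use the identity
$$
e=\frac a2\Big(B-\frac{5-a}2\Big)^2+\frac b2\Big(A-\frac{5-b}2\Big)^2+\frac5{32}(s-2)^2(4-s)+\frac{s(a-b)^2}{32},
$$
in which all terms are nonnegative. Let $e\le10^{-3}$. The third term gives $|s-2|\le3.1\sqrt e<0.1$, and the fourth then gives $|a-b|\le4.2\sqrt e$. So $a$ and $b$ are within $3.7\sqrt e<0.12$ of $1$. By the first two terms, $A$ and $B$ are within $(1.6+1.85)\sqrt e$ of $2$. ∎

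### 4.2 Empty strips

**Lemma 5.** *There is an $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$, with absolute implied constants. Let $Q=[x,x')\times[y,y')$ contain $n\ge1$ points of $X$, and define $w>0$ by $\operatorname{vol}(Q)=3nw^2$. Assume that on $Q$ the function $D$ is at most $\varepsilon$ times the shorter side of $Q$.*

(a) *The mean of $D$ over $Q$ is at least $(1-O(\varepsilon))\,5w/3$.*

(b) *If this mean is at most $(1+\varepsilon)\,5w/3$, then $Q$ contains an open axis-parallel rectangle of width $\Omega(w/\sqrt\varepsilon)$ and height $w/2$ without points of $X$.*

*Proof.* We scale so that $w=1$. Moving all points slightly up and to the right preserves membership in $Q$ and increases $D$ by an arbitrarily small amount at most. The rectangle found below has height $0.59$, so it survives undoing this move. After doubling $\varepsilon$, we may therefore assume that no point of $X\cap Q$ lies on the boundary of $Q$, and that any two points of $X$ differ in both coordinates and in their coordinate sums.

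*Cells.* For $p\in X\cap Q$ let
$$
C_p=\{u\in Q\mid u\le p,\text{ and }u\not\le p'\text{ for all }p'\in X\text{ with a smaller sum than }p\}.
$$
These cells are disjoint, and on $C_p$ the minimum defining $D$ is attained by $p$. Each point lies in its own cell, so $p$ is the only point of $X$ in $C_p$. Up to its boundary, $p-C_p$ is a staircase. Let it have $k_p$ steps and excess $e_p$.

Each of the $k_p-1$ reflex corners of $C_p$ is the apex of a removed quadrant, and thus a point $z\in X\cap Q$. Moreover, $z+(t,t)\in C_p$ for all small $t>0$. So no point is a reflex corner of two cells, and $\sum_pk_p\le2n$.

By the bound on $D$, the cells cover $Q$ except for thin strips along its top and right sides. Their total area is at least $(1-2\varepsilon)3n$. Lemma 4 yields
$$
0\le\sum_pe_p\le\int_QD-\frac52(1-2\varepsilon)\,3n+\frac52n=\int_QD-5n+15\varepsilon n .
$$
This proves (a). Under the assumption of (b), it gives $\sum_pe_p\le20\varepsilon n$.

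*Regular points.* Let $\eta_p=4\sqrt{e_p}$, and call $p$ *good* if $e_p\le10^{-6}$. All but $O(\varepsilon n)$ points are good. A good point has two steps, with parameters $a_p,b_p,A_p,B_p$ within $\eta_p<0.01$ of $1,1,2,2$. Its cell contains the square $p-[0,0.99)^2$. Hence any two good points have distance at least $0.99$ in the maximum norm.

By (a) and the bound on $D$, both sides of $Q$ have length $\Omega(1/\varepsilon)$. So only $O(\varepsilon n)$ good points lie within distance $5$ of the boundary of $Q$. For every other good point $p$ we define two neighbors in $X\cap Q$.

The first is the reflex corner $z(p)=p-(a_p,b_p)$. For the second, observe that $p-(A_p,0)$ is not in $C_p$, while the points just to its right are. So it is dominated by a point $m(p)\in X$ that has a smaller sum than $p$ and first coordinate $p_1-A_p$. The second coordinate of $m(p)$ lies in $(p_2,p_2+A_p)$.

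We call such a point $p$ *regular* if $z(p)$ and $m(p)$ are good. Each point is a neighbor of only $O(1)$ good points. Thus all but $O(\varepsilon n)$ points of $X\cap Q$ are regular.

*One step along a row.* Let $p$ be regular. We translate $p$ to the origin and write $m=m(p)$ and $z=z(p)$. We claim that
$$
m_2=B_m-b_p. \tag{1}
$$
First, $(-A_p,t)\in C_m$ for $-b_p<t\le0$. Otherwise this point would be dominated by some $p'$ with a smaller sum than $m$. Then $p'_1>-A_p$, as first coordinates are distinct, and $p'$ would dominate points of $C_p$. This is impossible.

Second, $z$ has a smaller sum than $m$. Otherwise $m\ge(-A_p,-b_p)$ would give $A_z\le A_p-a_p\le1.02$, although $z$ is good. As $z\ge(-A_p,-b_p)$, it follows that $(-A_p,-b_p)\notin C_m$. This proves (1).

Define $T(p)=z(m)=m-(a_m,b_m)$. By (1), $T(p)-p=(-A_p-a_m,\ B_m-b_p-b_m)$, and so
$$
\|T(p)-p+(3,0)\|_\infty\le\eta_p+2\eta_m<0.03. \tag{2}
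$$
As good points are separated, $T$ is injective on the regular points. By (1), the band
$$
(T(p)_1,\,p_1]\times(p_2-0.99,\,p_2) \tag{3}
$$
lies in $C_p\cup C_m$. It contains neither $p$ nor $m$, and hence no point of $X$.

*A long row.* Give each regular point the cost $\eta_p+2\eta_{m(p)}$, and every other point of $X\cap Q$ the cost $1$. By the Cauchy–Schwarz inequality, the total cost is at most $C\sqrt\varepsilon\,n$ for an absolute constant $C$. Let $N=\lfloor1/(5C\sqrt\varepsilon)\rfloor$.

From each $p\in X\cap Q$, follow the sequence $p,T(p),\dots,T^{N-1}(p)$, and stop early on reaching a point that is not regular. By injectivity, each point occurs in at most $N$ sequences. Hence some sequence has cost at most $NC\sqrt\varepsilon\le1/5$.

This sequence consists of $N$ regular points. By (2), their second coordinates differ by at most $1/5$ from that of the starting point $p$. The union of their bands (3) therefore contains
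$$
(T^N(p)_1,\,p_1)\times(p_2-0.79,\,p_2-0.2).
$$
This rectangle has width at least $2N$, which proves (b). ∎

### 4.3 A lattice for two scalings

From now on, $L\ge5$ is an integer with $L\equiv2\pmod3$, and
$$
\theta=1/L,\qquad \ell_3(u)=u_1+\theta u_2,\qquad \ell_4(u)=u_2+\theta u_1 .
$$
Each of the two linear forms becomes the coordinate sum after compressing one axis. The following lattice is nearly optimal for both compressions at once.

**Lemma 6.** *Let $\Lambda$ be the lattice generated by $(3,3)$ and $(1,L)$. For $j=3,4$ there is a set $S_j\subset[0,2L]^2$ of area $3(L-1)$ such that the sets $p-S_j$, $p\in\Lambda$, tile the plane and*
$$
\int_{S_j}\ell_j=L\Big(5-\frac{15}2\theta+\frac92\theta^2\Big).
$$

*Proof.* Let $S_3=[0,1)\times[0,2L-3)\,\cup\,[1,2)\times[0,L)$. The lattice has index $3L-3$ in $\mathbb Z^2$, so it is the kernel of the map $(i,i')\mapsto i'-Li \bmod (3L-3)$. The integer points of $S_3$ are mapped to $-L,\dots,2L-4$, a complete system of residues. This gives the tiling. The integrals over the two rectangles are $L(2-3\theta)(3-3\theta)/2$ and $2L$.

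Since $(L,1)=\frac{L+1}3(3,3)-(1,L)$, the lattice is invariant under exchanging the coordinates. We take for $S_4$ the mirror image of $S_3$. ∎

## 5 Results for four objectives and all reference points

We treat linear and curved fronts together. Let
$$
K=\{u\ge0\mid\ell_3(u)\le1,\ \ell_4(u)\le1\},\qquad \xi(u)=(u_1,\ u_2,\ 1-\ell_3(u),\ 1-\ell_4(u)).
$$
Let $g_1,\dots,g_4\colon[0,1]\to\mathbb R$ be twice continuously differentiable with $g_j'>0$, and define
$$
F_\theta^g=\{(g_1(\xi_1(u)),\dots,g_4(\xi_4(u)))\mid u\in K\}.
$$
This is a front because $(1+\theta)(\xi_1+\xi_2)+\xi_3+\xi_4=2$. The choice $g_j(z)=1+z$ gives the linear front $F_\theta$.

We identify the points of the front with their parameters $u\in K$. All squares are axis-parallel. In this section, implied constants depend only on $g$, and never on $L$, $\mu$, or $r$.

### 5.1 Optimal approximations

Let $\sigma(X)$ be the largest side length of an open square in $K$ that contains no point of $X$.

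**Lemma 7.** *If all $g_j$ are positive, then $\operatorname{APP}(X)-1=\Theta(\sigma(X))$ on $F_\theta^g$. The optimal error of $\mu$ points is $\Theta(1/\sqrt\mu)$.*

*Proof.* Let $\sigma=\sigma(X)$ and $\delta=\operatorname{APP}(X)$. Let $q$ be the center of a largest empty square, and let $p\in X$ approximate $q$ within the factor $\delta$. The derivative of $\log g_j$ is bounded away from zero. So there is an $\eta=O(\delta-1)$ with $\xi_j(p)\ge\xi_j(q)-\eta$ for all $j$. These four inequalities give $\|p-q\|_\infty\le2\eta$, and hence $\sigma\le4\eta$.

For the converse we may assume $\sigma\le1/4$, as $\delta=O(1)$. For any $q\in K$, the square $(1-4\sigma)q+(0,2\sigma)^2$ lies in $K$ and thus contains a point of $X$. This point is within $4\sigma$ of $q$ in the maximum norm, so $\delta-1=O(\sigma)$.

Dividing $[0,1/2]^2\subset K$ into more than $\mu$ equal squares shows that $\sigma=\Omega(1/\sqrt\mu)$ for any $\mu$ points. A square grid achieves $\sigma=O(1/\sqrt\mu)$. ∎

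### 5.2 Optimal hypervolume distributions

The next theorem is the main step. It does not need the $g_j$ to be positive.

**Theorem 8.** *For every $g$ as above there is an $L_0$ with the following property. Let $L\ge L_0$, $L\equiv2\pmod3$, and $\mu\ge L^{14}$, and let $r$ be admissible. Then every optimal hypervolume distribution $X$ on $F_\theta^g$ satisfies $\sigma(X)=\Omega(\sqrt{L/\mu})$.*

*Proof.* Let $h=\sqrt{L/\mu}\le\theta^{6.5}$. We may assume $\sigma(X)<h$, so every open square of side $h$ in $K$ contains a point of $X$. We will replace the points in a small square by a lattice and compare the hypervolumes.

*Step 1: The reference point.* Let $Z=[0.2,0.7]^2$ and $\rho_j(u)=g_j(\xi_j(u))-r_j$. The set $X$ has a point in $[0,0.1]^2$ and a point in $[0.8,0.9]^2$, and both strictly dominate $r$. Therefore
$$
\rho_j(u)=\Omega(1)\qquad\text{for }u\in Z,\ j=1,\dots,4. \tag{4}
$$
We need nothing else about $r$. In particular, the $\rho_j$ may be arbitrarily large.

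*Step 2: A small square.* The square $[0.3,0.6]^2$ contains $\Omega(\theta^{-4})$ disjoint half-open squares of side $\theta^2$. One of them, $Q$, contains $n=O(\theta^4\mu)$ points of $X$. We also have $n\ge\lfloor\theta^2/h\rfloor^2=\Omega(\theta^5\mu)$. Define $w$ by $3nw^2=\theta^5$. Then
$$
w=\Omega(\theta h)\qquad\text{and}\qquad w=O(\mu^{-1/2})=O(\theta^7). \tag{5}
$$

*Step 3: The competitor.* Let
$$
w'=w\sqrt{\frac{1+\theta^2}{1-\theta}},\qquad X'=(X\setminus Q)\cup(w'\Lambda\cap Q),\qquad H=\max\{h,\,3w'/\theta\}.
$$
By (5), $H=O(w/\theta)=O(\theta^6)$. The tiles of Lemma 6, scaled by $w'$, have area $(1+\theta^2)\theta^4/n$ and extend by less than $H$ in each coordinate. For large $L$ this gives
$$
|w'\Lambda\cap Q|\le\frac{n\,(\theta^2+H)^2}{(1+\theta^2)\,\theta^4}\le n .
$$
So $|X'|\le\mu$, and $\operatorname{HYP}_r(X')\le\operatorname{HYP}_r(X)$.

Every open square of side $3H$ in $K$ contains a point of $X'$. To see this, divide it into nine open squares of side $H$. If the middle one lies in $Q$, it contains a lattice point. Otherwise one of its neighbors is disjoint from $Q$ and contains a point of $X\setminus Q$.

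For $Y\in\{X,X'\}$ and $j=3,4$ let
$$
D_j^Y(u)=\min\{\ell_j(p-u)\mid p\in Y,\ p\ge u\}.
$$
We have just seen that $D_j^Y\le6H$ on $Z$.

Let $Q^+\subset Z$ be the square obtained by enlarging $Q$ by $6H/\theta=O(\theta^5)$ on all sides. We bound the integral of $D_j^{X'}$ over $Q^+$. The tiles $p-w'S_j$ with $p\in w'\Lambda\cap Q$ contribute at most
$$
n\,w'^3L\Big(5-\frac{15}2\theta+\frac92\theta^2\Big)=(1+O(\theta^2))\,I,\qquad\text{where } I=5nw^3L=\frac53\,w\,\theta^4 .
$$
The terms of first order in $\theta$ cancel because $w'^3=w^3(1+\frac32\theta+O(\theta^2))$. The rest of $Q^+$ has area $O(\theta H)$. It contributes $O(\theta H^2)=O(w^2/\theta)$, which is $O(\theta^2I)$ by (5). Hence
$$
\int_{Q^+}D_j^{X'}\le(1+O(\theta^2))\,I\qquad\text{for both }j=3\text{ and }j=4. \tag{6}
$$

*Step 4: The change is local.* Let $y\ge r$ be dominated by exactly one of $X$ and $X'$. Then $y$ is dominated by a point $q\in Q$. For $i=1,2$ let $u_i=g_i^{-1}(\max\{y_i,g_i(0)\})$, so that $u\le q$. Let $t=\|q-u\|_\infty$.

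We have $\ell_j(q-u)\ge\theta t$ for $j=3,4$. So all points of the square $u+[0,\theta t/2]^2$ lie in $K$ and dominate $y$. One of $X$ and $X'$ misses this square, which gives $t<6H/\theta$. Thus $u\in Q^+$ and $(y_1,y_2)=(g_1(u_1),g_2(u_2))$. Since $q\ge u$, the pair $(y_3,y_4)$ lies in the rectangle
$$
R(u)=[r_3,\,g_3(\xi_3(u))]\times[r_4,\,g_4(\xi_4(u))].
$$

Let $U_Y(u)$ be the area of the set of all $(y_3,y_4)\in R(u)$ for which $Y$ does not dominate $(g_1(u_1),g_2(u_2),y_3,y_4)$. We obtain
$$
0\le\operatorname{HYP}_r(X)-\operatorname{HYP}_r(X')=\int_{Q^+}g_1'(u_1)\,g_2'(u_2)\,\big(U_{X'}(u)-U_X(u)\big)\,du. \tag{7}
$$

*Step 5: Two planar terms.* Fix $u\in Q^+$. Only points $p\ge u$ affect $U_Y(u)$. Their largest value in objective $j\in\{3,4\}$ is $g_j(\xi_j(u)-D_j^Y(u))$. So the undominated part of $R(u)$ contains two strips along its upper sides, of widths
$$
s_j=(1+O(H))\,g_j'(\xi_j(u))\,D_j^Y(u)=O(H).
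$$
By (4), these strips fit into $R(u)$.

A point $p$ attaining $D_3^Y(u)$ satisfies $\ell_4(p-u)\le\ell_3(p-u)/\theta\le6H/\theta$. The same holds with the indices exchanged. So the two minimizers dominate all of $R(u)$ except for the two strips and a corner rectangle with sides $O(H/\theta)$. This shows
$$
U_Y(u)=\rho_4(u)\,s_3+\rho_3(u)\,s_4+O(H^2/\theta^2).
$$
By (5), the last term is $O(w^2/\theta^4)=O(\theta^3w)$.

The functions $\rho_j$ and $g_j'\circ\xi_j$ are $\Omega(1)$ on $Z$ and have Lipschitz constants $O(1)$. On $Q^+$ they thus vary only by a factor $1+O(\theta^2)$. Consequently there are weights $\omega_3,\omega_4=\Omega(1)$, independent of $u$ and $Y$, such that
$$
g_1'(u_1)\,g_2'(u_2)\,U_Y(u)=(1+O(\theta^2))\big(\omega_3D_3^Y(u)+\omega_4D_4^Y(u)\big)+O(\theta^3w).
$$
Let $J_j=\int_QD_j^X$. Inserting the last formula into (7) and using (6), we get
$$
\omega_3J_3+\omega_4J_4\le(1+O(\theta^2))\,(\omega_3+\omega_4)\,I. \tag{8}
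$$

*Step 6: An empty square.* The map $u\mapsto(u_1,\theta u_2)$ turns $D_3^X$ into the function $D$ of Section 4. It turns $Q$ into a rectangle with sides $\theta^2$ and $\theta^3$, and thus with area $3nw^2$. On this rectangle $D\le6H\le\theta^2\cdot\theta^3$. Lemma 5(a) with $\varepsilon=\theta^2$ gives $J_3\ge(1-O(\theta^2))I$. In the same way, $J_4\ge(1-O(\theta^2))I$.

By symmetry we may assume $\omega_3\ge\omega_4$. Then (8) and the lower bound on $J_4$ give $J_3\le(1+C\theta^2)I$ for a constant $C\ge1$. Lemma 5(b) with $\varepsilon=C\theta^2$ yields an empty rectangle of width $\Omega(w/\theta)$ and height $w/2$. In the original coordinates its height is $w/(2\theta)$. By (5),
$$
\sigma(X)=\Omega(w/\theta)=\Omega(h),
$$
as claimed. ∎

### 5.3 Analytic results for linear fronts

We can now determine, up to a constant factor, the best gap that any reference point achieves on $F_\theta$.

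**Theorem 9.** *There are absolute constants $L_0,c_1,c_2>0$ such that the following holds on the linear front $F_\theta$ whenever $L\ge L_0$, $L\equiv2\pmod3$, and $\mu\ge L^{14}$.*

(a) *For every admissible reference point, every optimal hypervolume distribution has gap at least $c_1\sqrt L$.*

(b) *For $r=0$, every optimal hypervolume distribution has gap at most $c_2\sqrt L$.*

*Proof.* Part (a) follows from Theorem 8 and Lemma 7.

For (b) we translate the objective space so that the front is $\xi(K)$ and $r=(-1,-1,-1,-1)$. Let $X$ be optimal, let $\sigma=\sigma(X)$, and let $\lambda$ be the smallest contribution in $X$. By Lemma 7 it suffices to show that $\sigma=O((\theta\mu)^{-1/2})$.

Let $u+(0,\sigma)^2$ be an empty square in $K$ and let $q=u+(\theta\sigma/3,\sigma/3)$. The point $q$ dominates the box
$$
(u_1,q_1]\times(u_2,q_2]\times(\xi_3(q)-\theta\sigma/3,\ \xi_3(q)]\times[-1,0].
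$$
Any $p\in K$ that dominates a point of this box satisfies $p>u$ and $\ell_3(p-u)<\theta\sigma$, and so lies in the empty square. Lemma 1(a) gives
$$
\theta^2\sigma^3/27\le\lambda. \tag{9}
$$

To bound $\lambda$ from above, let $y\ge r$ lie in the exclusive region of a point of $X$. Write $y_j^+=\max\{y_j,0\}$ and
$$
u=(y_1^+,y_2^+),\qquad\alpha=1-\ell_3(u)-y_3^+,\qquad\beta=1-\ell_4(u)-y_4^+ .
$$
The points of $K$ that dominate $y$ form the set $u+\{v\ge0\mid\ell_3(v)\le\alpha,\ \ell_4(v)\le\beta\}$. This set contains exactly one point of $X$, and it contains a square of side $\min\{\alpha,\beta\}/2$. Hence $0\le\min\{\alpha,\beta\}\le4\sigma$. We cover each exclusive region by a constant number of parts, which are of four kinds.

1. *Two given coordinates of $y$ are negative.* The other two lie in an exclusive region of the projected points. By Lemma 1(b) with $m=2$, the square roots of the volumes of these parts sum to $O(1)$ over $X$.

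2. *Exactly one given coordinate is negative, and $\alpha\le4\sigma$.* The other three lie in an exclusive region of the projected points, and $1-\theta-4\sigma\le y_1^++y_3^+\le1$. This confines them to a subset of $[0,1]^3$ that has a coordinate projection of area at most $\theta+4\sigma$. By Lemma 1(b) with $m=3$, the volumes raised to the power $2/3$ sum to at most $(\theta+4\sigma)^{1/3}$. The case $\beta\le4\sigma$ is symmetric.

3. *No coordinate is negative, and $\alpha\le\theta\beta$.* The constraint on $\ell_4$ is then redundant. So $y$ stays in the exclusive region if $y_4$ is replaced by any value in $[-1,0)$. The volume of this part is thus bounded by that of the parts of the second kind. The case $\beta\le\theta\alpha$ is symmetric.

4. *No coordinate is negative, and $\theta\beta<\alpha<\beta/\theta$.* For fixed $u$, the possible pairs $(\alpha,\beta)$ have area $O(\sigma^2/\theta)$. So the volumes of these parts sum to $O(\sigma^2/\theta)$.

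By Markov's inequality, some point of $X$ is at most a constant times the average in all of these sums simultaneously. Therefore
$$
\lambda=O\Big(\mu^{-2}+(\theta+\sigma)^{1/2}\mu^{-3/2}+\frac{\sigma^2}{\theta\mu}\Big).
$$
Together with (9), this gives
$$
\sigma=O\big(\max\{(\theta\mu)^{-1/2},\ (\theta\mu)^{-2/3},\ \theta^{-4/5}\mu^{-3/5},\ \theta^{-3}\mu^{-1}\}\big).
$$
For $\mu\ge\theta^{-5}$ the first term is the largest, which completes the proof. ∎

The front in Theorem 9 does not depend on $\mu$, so the gap persists as $\mu\to\infty$. By Lemma 7, $O(\mu/L)$ well-placed points approximate it as well as $\mu$ hypervolume-optimal ones.

If the front may depend on $\mu$, we take the largest $L\equiv2\pmod3$ with $L^{14}\le\mu$. For every large $\mu$ this gives a linear front in $[1,2]^4$ with gap $\Omega(\mu^{1/28})$ for all admissible reference points.

Adding constant objectives changes neither the optimal distributions nor their approximation ratios. The lower bounds therefore hold for every $d\ge4$.

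### 5.4 Analytic results for curved fronts and the logarithmic hypervolume

For $c>1$, the choice $g_j(z)=c^z$ gives the front
$$
G_{\theta,c}=\Big\{x\in[1,c]^4\ \Big|\ x_3=\frac{c}{x_1x_2^\theta},\ \ x_4=\frac{c}{x_2x_1^\theta}\Big\}.
$$
It is a perturbed product of two of the fronts $c/x$ studied in [7].

The *logarithmic hypervolume* [6] is the hypervolume after taking the logarithm of every objective. The approximation ratio is still measured in the original objectives.

**Theorem 10.** *Fix $c>1$. Let $L\equiv2\pmod3$ be sufficiently large and let $\mu\ge L^{14}$. For every admissible reference point, the following sets of $\mu$ points have gap $\Omega(\sqrt L)$, with a constant depending only on $c$:*

(a) *every optimal hypervolume distribution on $G_{\theta,c}$;*

(b) *every set that maximizes the logarithmic hypervolume on $F_\theta$ or on $G_{\theta,c}$.*

*Proof.* For (a), apply Theorem 8 with $g_j(z)=c^z$. For (b), apply it with $g_j(z)=\log(1+z)$ or $g_j(z)=z\log c$. In each case $\sigma(X)=\Omega(\sqrt{L/\mu})$. Lemma 7 for the original front gives the claim. ∎

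## 6 Conclusions

On bi-objective linear fronts, a well-chosen reference point makes hypervolume maximization an optimal way to approximate the front [7]. We have examined how much of this remains true for more objectives. With three objectives, the error is asymptotically within a factor $3/\sqrt2$ of the optimum. With four objectives no universal factor exists, even for linear fronts in $[1,2]^4$. The same failure occurs for versions of the fronts $c/x$ and for the logarithmic hypervolume.

For two objectives, the reference point controls the spacing and the outermost points on a linear front [5], and this suffices to reach the optimum. In the interior of our fronts it only weighs two error terms against each other, and every choice of weights leads to rows with large spaces between them.

Several questions remain open. We do not know whether tuned reference points achieve gap $1+o(1)$ on triangular fronts with three objectives. We have not optimized the exponent $1/28$. It would also be interesting to know whether the gap is unbounded on linear fronts of each dimension $k$ with $3\le k\le d-2$, where our planar arguments do not apply.
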